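\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lot}{\ell_{1\text{-}2}}
\newcommand{\gw}{\operatorname{gw}}
\newcommand{\range}{\operatorname{range}}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bf\Large $\ell_{1\text{-}2}$ Regularization for Clustered Matrices:\\ Global Convergence below the Convex Threshold}
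\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad The $\lot$ penalty is observed to outperform the $\ell_1$ norm on highly coherent matrices, yet its algorithms are usually analyzed under conditions that already guarantee the success of $\ell_1$. We study matrices whose columns form $G$ clusters of size $K$, and $s$-sparse signals with at most one nonzero entry per cluster. The quantity that governs the $\lot$ method here is $s_\star$, the largest value of $\|\cdot\|_1^2/\|\cdot\|_2^2$ over the subvectors of the signal, which stays bounded when the amplitudes decay geometrically. If the cluster sums are measured accurately enough and a restricted eigenvalue condition of order greater than $s_\star+1$ holds, then the noiseless problem has no spurious stationary point. Iterative thresholding with slow continuation and the difference of convex functions algorithm then both find the signal. We also locate the threshold for clusters formed by Gaussian perturbations of well-conditioned centers, the perturbations being either orthogonal to the centers or vanishingly small. Let $G$ and the amplitudes be fixed, let $K\to\infty$, and take $m\sim2\beta\log K$ measurements. With high probability there is no spurious stationary point if $\beta>s_\star+1$, and there is a spurious local minimizer if $\beta<s_\star$. In contrast, if $\beta<s$, then any convex regularizer chosen in advance fails on a randomly located signal. The advantage of $\lot$ over convex regularization can therefore be an arbitrarily large factor.

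\section{Introduction}

Consider the recovery of a vector $\bar x\in\R^n$ with $s$ nonzero entries from an observation
\begin{equation}\label{eq-LS}
b=A\bar x+\varepsilon,
\end{equation}
where $A\in\R^{m\times n}$, $m<n$, and $\varepsilon$ is noise. The standard approach is convex. One minimizes $\|x\|_1$ subject to $Ax=b$ (basis pursuit), or adds $\lambda\|x\|_1$ to the least squares loss. Recovery is guaranteed by the restricted isometry property (RIP) \cite{CT05,CZ14} or the restricted eigenvalue condition (REC) \cite{BRT09}. For Gaussian matrices and $s\ll n$, it takes about $2s\log(n/s)$ measurements \cite{DT09}.

The nonconvex penalty $\varphi(x):=\|x\|_1-\|x\|_2$ was proposed by Esser, Lou and Xin \cite{ELX13} for dictionaries that consist of groups of very similar atoms, with at most one active atom in each group. It leads to the regularization problem
\begin{equation}\label{eq-reg}
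\min_{x\in\R^n}\ \tfrac12\|Ax-b\|_2^2+\lambda\varphi(x)
\end{equation}
and, in the absence of noise, to the constrained problem
\begin{equation}\label{eq-con}
\min\ \{\varphi(x):Ax=b\}.
\end{equation}
These problems are NP-hard \cite{OY24}. In practice they are solved by the difference of convex functions algorithm (DCA) \cite{YLHX15} or by iterative thresholding \cite{LY18}, which in general only approach stationary points. The main reason for using them is experimental: on highly coherent matrices they recover signals that basis pursuit misses \cite{LYHX15,YLHX15}. Recovery by the global minimizer has been proved under the RIP \cite{YLHX15} and under null space conditions \cite{TW19}.

Hu, Wang and Yang \cite{HWY26} recently obtained a recovery bound for the global minimizer of \eqref{eq-reg} under an REC adapted to $\varphi$. They also proved that two thresholding algorithms converge to $\bar x$ up to a tolerance. In terms of the restricted isometry constants $\delta_k$, the one with truncation requires $\delta_{3s}<0.618$, and the one with continuation (ITAC) requires $(\sqrt s+1)\delta_{s+1}<1$. A pursuit variant of the latter is studied in \cite{WDY26}. Each of the three hypotheses in \cite{HWY26} implies that basis pursuit recovers every $s$-sparse vector. These results therefore leave two questions open. On coherent matrices, how many measurements does global convergence of the $\lot$ method require? How far can this number be below what convex methods need?

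We answer both questions for a model with the group structure of \cite{ELX13}. The columns form $G$ clusters of size $K$, and $\bar x$ has at most one nonzero entry in each cluster. With $\cS$ denoting the support of $\bar x$, the answer is expressed through
\begin{equation}\label{eq-sstar}
s_\star:=\max_{\emptyset\ne\cI\subseteq\cS}\frac{\|\bar x_\cI\|_1^2}{\|\bar x_\cI\|_2^2}\in[1,s].
\end{equation}
We first introduce a clustered REC. When it holds with order $t>s_\star+1$ and a small enough leakage parameter, every stationary point obeys a recovery bound (Theorem \ref{thm-RB}), and both the ITAC and the DCA converge globally (Theorems \ref{thm-ITAC} and \ref{thm-DCA}).

We then consider clusters formed by Gaussian perturbations of well-conditioned centers, where the perturbations are orthogonal to the centers or tend to zero. For fixed $G$ and amplitudes, random locations within the clusters, $K\to\infty$ and $m\sim2\beta\log K$, the following statements hold with high probability (Theorem \ref{thm-main}):
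\[
\begin{array}{ll}
\beta>s_\star+1: & \text{$\bar x$ is the only stationary point of \eqref{eq-con};}\\
\beta<s_\star: & \text{\eqref{eq-con} has a local minimizer that is not global;}\\
\beta<s: & \text{any convex regularizer chosen in advance fails to recover $\bar x$.}
\end{array}
\]
The ratio $s_\star/s$ is about $0.65$ for Gaussian amplitudes and large $s$, and it tends to zero for geometrically decaying amplitudes. The positive result and the convex lower bound also have versions for growing $s$. For instance, suppose that $G=s$, that the sorted amplitudes decay by a factor of at least two, and that the perturbations are orthogonal to the centers or small relative to the least amplitude. Then the DCA needs only $s+\mathcal O(\log n)$ measurements, against $(2-o(1))s\log(n/s)$ for convex regularizers as $K\to\infty$ (Corollary \ref{cor} and Theorem \ref{thm-convex}).

Several ideas behind these results are known. On a simplex the $\ell_1$ norm is constant, and a negative $\ell_2$ term promotes sparsity there \cite{LRS20}. The ratio in \eqref{eq-sstar} is the numerical sparsity of \cite{Lopes13}, applied to subvectors. Unequal amplitudes are exploited by sequential greedy decoders \cite{FRG12}, by sparse superposition codes \cite{JB14} and by reweighted $\ell_1$ minimization \cite{KXAH15}. Our results show that on clustered matrices the fixed penalty $\varphi$ exploits them too, and they determine the resulting threshold to within one unit of $\beta$. Bounds for all stationary points of nonconvex penalized estimators appear in \cite{LW15}. Barriers for symmetric convex penalties with isotropic Gaussian designs appear in \cite{CM22}. Our random model requires $m>G$, and it does not include oversampled cosine matrices, whose columns do not split into separate clusters.

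Section 2 develops the consistency theory, and Section 3 treats the algorithms. Section 4 proves the two lower bounds and compares the thresholds.

We write $[n]:=\{1,\dots,n\}$, $x_+:=\max\{x,0\}$ componentwise, $e_j$ for the $j$-th unit vector, and $A_j$ for the $j$-th column of $A$. The vector $x_\cI$ agrees with $x$ on $\cI$ and vanishes elsewhere. The spectral norm is $\|A\|$, and $U^+$ is the pseudoinverse of $U$. Put $u(x):=x/\|x\|_2$, $u(0):=0$, and
\[
\cD(x):=\partial\|\cdot\|_1(x)-u(x).
\]
A point $x$ is \emph{stationary} for \eqref{eq-reg} if $A^\top(b-Ax)\in\lambda\cD(x)$. It is stationary for \eqref{eq-con} if $Ax=b$ and $\cD(x)$ meets $\range A^\top$. Every local minimizer is stationary, because the convex function $\|\cdot\|_1-\langle u(x),\cdot\rangle$ majorizes $\varphi$ and agrees with it at $x$.

\section{Consistency theory}

Throughout the paper, $n=GK$ and $[n]$ is partitioned into clusters $\cC_1,\dots,\cC_G$ of size $K$. The matrix $P\in\R^{G\times n}$ computes the cluster sums $(Px)_g:=\sum_{j\in\cC_g}x_j$. The signal $\bar x\ne0$ is \emph{separated}, meaning that its support $\cS$ meets each cluster at most once. We set
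\[
s:=|\cS|,\qquad \bar r:=\|\bar x\|_2,\qquad a:=\min_{i\in\cS}|\bar x_i|/\bar r\in(0,1].
\]
The partition is used only in the analysis, and the iterations in Section 3 do not refer to it. All our statements are invariant under changing the signs of the columns and variables in one cluster. We therefore assume $\bar x\ge0$ in the proofs.

\subsection{Regularity conditions}

\begin{definition}\label{def-CREC}
Let $t\ge1$, $\theta\ge0$ and $L>0$. The matrix $A$ satisfies the clustered restricted eigenvalue condition ${\rm CREC}(t,\theta,L)$ at $\cS$ if, for all $h\in\R^n$,
\begin{align}
\|Ph\|_1&\le\theta\|h\|_1+L\|Ah\|_2,\label{eq-C1}\\
\sqrt t\,\|h\|_2&\le\max\{\|h_\cS\|_1,\|h_{\cS^c}\|_1\}+L\|Ah\|_2.\label{eq-C2}
\end{align}
\end{definition}

Inequality \eqref{eq-C1} says that the measurements determine the cluster sums up to a leakage $\theta$. Inequality \eqref{eq-C2} is a restricted eigenvalue bound of order $t$, where $t$ may be much smaller than $s$. Our main example is the following.

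\begin{definition}\label{def-model}
Let $m>G$ and $\eta>0$. Let $U\in\R^{m\times G}$ be a fixed matrix with smallest singular value at least $1/2$, and let $V\in\R^{m\times n}$ have independent $\mathcal N(0,1)$ entries. A clustered Gaussian matrix is
\begin{equation}\label{eq-model}
A:=UP+\frac{\eta}{\sqrt m}\,\Pi V,
\end{equation}
where $\Pi$ is either the identity (the isotropic case) or the orthogonal projector onto $(\range U)^\perp$ (the orthogonal case).
\end{definition}

Thus the columns in $\cC_g$ are perturbations of the center $U_g$, of size at most about $\eta$. A random $U$ independent of $V$ is handled by conditioning. In particular, the isotropic case with independent $\mathcal N(0,1/m)$ entries in $U$ and $m\gg G$ is the block-equicorrelated Gaussian design, with correlation $1/(1+\eta^2)$ inside each block.

\begin{proposition}\label{prop-CREC}
Let $A$ be a clustered Gaussian matrix, and let $t\ge1$ and $\tau>0$ satisfy
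\begin{equation}\label{eq-m}
\sqrt{m-G-1}\ge\sqrt t\left(\sqrt{2\log(2n)}+\sqrt{2\log(2s)}\right)+2\tau.
\end{equation}
Then, with probability at least $1-2e^{-\tau^2/2}$, $A$ satisfies ${\rm CREC}(t,\theta,L)$ at $\cS$ with
\[
L=\max\left\{2\sqrt G,\frac{\sqrt{tm}}{\eta\tau}\right\},\qquad
\theta=\begin{cases}4\eta\sqrt G&\text{in the isotropic case,}\\0&\text{in the orthogonal case.}\end{cases}
\]
If \eqref{eq-m} holds with $n$ in place of $s$, the conclusion holds for all supports simultaneously.
\end{proposition}

The proof is given in Appendix \ref{app}. It rests on the next lemma, which combines Gordon's comparison theorem \cite{Gordon85} with Gaussian concentration. Here $\gw(\mathcal X):=\E\max_{x\in\mathcal X}\langle g,x\rangle$ for a standard Gaussian vector $g$.

\begin{lemma}\label{lem-Gordon}
Let $V\in\R^{m\times n}$ have independent $\mathcal N(0,1)$ entries, and let $\mathcal Y\subset\R^m$ and $\mathcal X\subset\R^n$ be nonempty compact sets of unit vectors. For $\tau>0$, with probability at least $1-e^{-\tau^2/2}$,
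\[
\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \langle y,Vx\rangle\ge\gw(\mathcal X)-\gw(\mathcal Y)-\tau.
\]
\end{lemma}

\subsection{Stationary points and recovery bound}

Suppose that $A$ satisfies ${\rm CREC}(t,\theta,L)$ at $\cS$ and that $\bar x\ge0$. Given $x\in\R^n$, put $h:=x-\bar x$, and define $w$ and $p$, both supported on $\cS$, by
\[
w_i:=\min\{(-h_i)_+,\bar x_i\},\qquad p_i:=h_i+w_i\qquad(i\in\cS).
\]
Thus $w_i\in[0,\bar x_i]$ is the mass lost by the $i$-th entry, and $p_i$ is the signed amount by which $x_i$ leaves the interval $[0,\bar x_i]$. We also set
\begin{equation}\label{eq-notation}
\begin{aligned}
\zeta&:=\theta\|h\|_1+L\|Ah\|_2,&\qquad \Omega&:=\|x\|_1-\|\bar x\|_1-\|p\|_1+2\zeta,\\
\Lambda&:=\langle\bar x,w\rangle,&\qquad H&:=\|w\|_1+\Omega.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem-dec}
With this notation,
\begin{gather}
\Omega\ge\zeta,\qquad\sqrt t\,\|h\|_2\le H,\qquad\|h\|_1\le2H,\label{eq-dec1}\\
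\|w\|_1^2\le s_\star\Lambda,\qquad a\bar r\|w\|_1\le\Lambda\le\bar r^2.\label{eq-dec2}
\end{gather}
\end{lemma}

\begin{proof}
For $i\in\cS$ we have $|x_i|=\bar x_i-w_i+|p_i|$ and $|h_i|=w_i+|p_i|$. If $i\in\cC_g$, then the other entries of $x$ in $\cC_g$ sum to $(Ph)_g-h_i$. Hence
\[
\|x_{\cC_g}\|_1\ge|x_i|+|h_i|-|(Ph)_g|=\bar x_i+2|p_i|-|(Ph)_g|.
\]
Summing over $i\in\cS$ and using \eqref{eq-C1}, we get $\|x\|_1-\|\bar x\|_1\ge2\|p\|_1-\zeta$. This means that $\Omega\ge\|p\|_1+\zeta$. Consequently,
\[
\|h_\cS\|_1=\|w\|_1+\|p\|_1\le H-\zeta,\qquad\|h_{\cS^c}\|_1=\|x\|_1-\|x_\cS\|_1=H-2\zeta.
\]
Together with \eqref{eq-C2}, this gives \eqref{eq-dec1}.

The function $w\mapsto(\sum_iw_i)^2-s_\star\langle\bar x,w\rangle$ is convex. By \eqref{eq-sstar}, it is nonpositive at every vertex of the box $\prod_{i\in\cS}[0,\bar x_i]$, so it is nonpositive on the box. The bounds on $\Lambda$ follow from $\bar x_i\ge a\bar r$ and $0\le w_i\le\bar x_i$.
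\end{proof}

The deterministic results below use the following assumption:
\begin{equation}\label{eq-asp}
\begin{gathered}
A\text{ satisfies }{\rm CREC}(t,\theta,L)\text{ at }\cS\text{ with }t>s_\star+1\text{ and }\theta\le\alpha/2,\\
\text{where }\ \alpha:=\frac a{20}\left(1-\frac{s_\star+1}{t}\right)^2.
\end{gathered}
\end{equation}
The key estimate says that the generalized gradients of $\varphi$ point away from $\bar x$ everywhere, up to a multiple of the residual.

\begin{lemma}\label{lem-key}
Assume \eqref{eq-asp}. Then, for every $x\in\R^n$ and $\xi\in\cD(x)$,
\begin{equation}\label{eq-key}
\langle\xi,x-\bar x\rangle\ge\alpha\|x-\bar x\|_1-2L\|A(x-\bar x)\|_2.
\end{equation}
\end{lemma}

\begin{proof}
We use the notation \eqref{eq-notation}. Since $2\theta\le\alpha$, it suffices to prove that
\[
F:=\langle\xi,h\rangle+2\zeta\ge2\alpha\|h\|_1.
\]
If $x=0$, then $\|h\|_1=\|Ph\|_1\le\zeta$ and $\langle\xi,h\rangle\ge-\|h\|_1$, so $F\ge\|h\|_1$. Assume from now on that $r:=\|x\|_2>0$, and put
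\[
\nu:=\frac{s_\star+1}{t},\qquad\kappa:=1-\nu,\qquad Z:=r^2-\langle\bar x,x_+\rangle-\langle\bar x,p_+\rangle\le r^2.
\]
We have $\langle\xi,x\rangle=\|x\|_1-r$ and $\xi_i\le1-(x_i)_+/r$ for all $i$. Hence
\[
\langle\xi,h\rangle\ge\|x\|_1-\|\bar x\|_1-\frac{Z+\langle\bar x,p_+\rangle}{r}.
\]
If $p_i>0$, then $\bar x_i<x_i\le r$. Thus $\langle\bar x,p_+\rangle\le r\|p\|_1$, and
\begin{equation}\label{eq-F}
F\ge\Omega-Z/r.
\end{equation}

Next we bound $Z$. On $\cS$ we have $\bar x-x_+=w-p_+$, so
\[
\|h\|_2^2\ge r^2-2\langle\bar x,x_+\rangle+\bar r^2=Z+\Lambda.
\]
On the other hand, Lemma \ref{lem-dec} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq-CS}
\|h\|_2^2\le\frac1t\left(\sqrt{s_\star\Lambda}+\Omega\right)^2\le\nu(\Lambda+\Omega^2).
\end{equation}
Therefore
\begin{equation}\label{eq-Z}
Z\le\nu\Omega^2-\kappa\Lambda.
\end{equation}

\noindent Case 1: $\kappa\Lambda\ge2\Omega^2$. Then $Z\le-\kappa\Lambda/2$ by \eqref{eq-Z}. Also $\|h\|_2^2\le\frac32\bar r^2$ by \eqref{eq-CS} and \eqref{eq-dec2}, so $r\le\frac52\bar r$. It follows from \eqref{eq-F} and \eqref{eq-dec2} that
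\[
F\ge\Omega+\frac{\kappa\Lambda}{5\bar r}\ge\frac{\kappa a}{5}H.
\]

\noindent Case 2: $\kappa\Lambda<2\Omega^2$. Since $Z\le r^2$, we have $Z/r\le\sqrt{Z_+}\le\sqrt\nu\,\Omega$. Hence $F\ge(1-\sqrt\nu)\Omega\ge\kappa\Omega/2$. Moreover, $a\|w\|_1\le\Lambda/\bar r\le\sqrt\Lambda\le\sqrt{2/\kappa}\,\Omega$, so $aH\le5\Omega/(2\kappa)$. Thus $F\ge\kappa^2aH/5$.

In both cases $F\ge4\alpha H\ge2\alpha\|h\|_1$.
\end{proof}

\begin{theorem}\label{thm-RB}
Assume \eqref{eq-asp}, and let $b$ be given by \eqref{eq-LS}.
\begin{enumerate}[{\rm(i)}]
\item If $\varepsilon=0$, then $\bar x$ is the only stationary point of \eqref{eq-con}, and every feasible $x$ satisfies $\varphi(x)\ge\varphi(\bar x)+\alpha\|x-\bar x\|_1$.
\item For every $\lambda>0$, every stationary point $x^*$ of \eqref{eq-reg} satisfies
\[
\|A(x^*-\bar x)\|_2\le2L\lambda+\|\varepsilon\|_2,\qquad
\|x^*-\bar x\|_1\le\frac{(2L\lambda+\|\varepsilon\|_2)^2}{4\alpha\lambda}.
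\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x$ be feasible and $h:=x-\bar x$, so that $Ah=0$. If $x$ is stationary, then some $\xi\in\cD(x)$ is orthogonal to $h$, and \eqref{eq-key} gives $h=0$. For any feasible $x$, the function $\sigma\mapsto\varphi(\bar x+\sigma h)$ is Lipschitz on $[0,1]$. At almost every $\sigma$ its derivative is $\langle\xi,h\rangle$ with $\xi\in\cD(\bar x+\sigma h)$, which is at least $\alpha\|h\|_1$ by \eqref{eq-key}. Integration gives the growth estimate. In particular, $\bar x$ is a minimizer and hence stationary.

(ii) Put $h:=x^*-\bar x$. There is $\xi\in\cD(x^*)$ with $A^\top(\varepsilon-Ah)=\lambda\xi$. Taking the inner product with $h$ and using \eqref{eq-key}, we obtain
\[
\|Ah\|_2^2+\alpha\lambda\|h\|_1\le(2L\lambda+\|\varepsilon\|_2)\|Ah\|_2.
\]
Both bounds follow.
\end{proof}

\begin{remark}\label{rem-sstar}
(i) The recovery bound in \cite[Theorem 2.1]{HWY26} concerns points whose objective value is at most that of $\bar x$, and it needs a condition of order $s$. For separated signals and clustered matrices, Theorem \ref{thm-RB} covers all stationary points under a condition of any order above $s_\star+1$.

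(ii) We have $s_\star=s$ only when all amplitudes have the same magnitude. If the sorted magnitudes have consecutive ratios at most $q<1$, then expanding the square in \eqref{eq-sstar} gives
\[
s_\star\le1+2(q+q^2+\cdots)=\frac{1+q}{1-q},
\]
whatever the value of $s$.

(iii) By \eqref{eq-dec2}, $s_\star$ is the maximum of the convex function $\|w\|_1^2/\langle|\bar x|,w\rangle$ over nonzero $w$ with $0\le w\le|\bar x|$. For fixed $\|w\|_1$, the denominator is least when the smallest entries are filled first. Hence the maximum in \eqref{eq-sstar} is attained on a set of smallest entries. For independent $\mathcal N(0,1)$ amplitudes, the law of large numbers then shows that, as $s\to\infty$,
\[
\frac{s_\star}{s}\to\max_{c>0}\frac{(\E|g|1_{|g|\le c})^2}{\E g^21_{|g|\le c}}\approx0.65,\qquad g\sim\mathcal N(0,1).
\]
\end{remark}

\section{Iterative algorithms}

This section shows that two existing algorithms converge globally under \eqref{eq-asp}. Their iterations need no modification.

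\subsection{Iterative thresholding algorithm with continuation technique}

Let $\mathbb S_\lambda$ denote soft thresholding at level $\lambda$. The $\lot$ thresholding operator of \cite{HWY26}, which is derived from the proximal mapping computed in \cite{LY18}, is
\[
\mathbb T_\lambda(y):=z+\lambda u(z),\qquad z:=\mathbb S_\lambda(y).
\]
Since $y-z\in\lambda\,\partial\|\cdot\|_1(z)$ and $\mathbb T_\lambda(y)$ is a positive multiple of $z$, we have
\begin{equation}\label{eq-T}
y-\mathbb T_\lambda(y)\in\lambda\,\cD(\mathbb T_\lambda(y)).
\end{equation}

\begin{algorithm}[ITAC \cite{HWY26}]\label{alg-ITAC}
Choose $x^0\in\R^n$, $v>0$, $\gamma\in(0,1)$, $\lambda_0>0$ and $\lambda\ge0$, and put $\lambda_k:=\gamma^k\lambda_0$. As long as $\lambda_k\ge\lambda$, compute
\[
x^{k+1}:=\mathbb T_{v\lambda_k}\big(x^k-vA^\top(Ax^k-b)\big).
\]
Output $x^*:=x^k$ at the first $k$ with $\lambda_k<\lambda$.
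\end{algorithm}

In the following proof, \eqref{eq-key} plays the role that sharpness plays in convex sparse recovery \cite{RBA20}.

\begin{theorem}\label{thm-ITAC}
Assume \eqref{eq-asp}, and put $R:=18L^2/\alpha$. Run Algorithm \ref{alg-ITAC} with
\[
v\le\frac1{\|A\|^2},\qquad\gamma\ge\max\left\{\frac12,\,1-\frac{v\alpha}{4R}\right\},\qquad
\lambda_0\ge\frac{\|x^0-\bar x\|_2}{R},\qquad\lambda\ge\frac{\|\varepsilon\|_2}{L}.
\]
Then every iterate satisfies $\|x^k-\bar x\|_2\le R\lambda_0\gamma^k$. In particular, if $\varepsilon=0$ and $\lambda=0$, then $x^k\to\bar x$ geometrically. If $\lambda=\|\varepsilon\|_2/L>0$, then $\|x^*-\bar x\|_2\le18L\|\varepsilon\|_2/\alpha$.
\end{theorem}

\begin{proof}
Put $h^k:=x^k-\bar x$. By \eqref{eq-T}, there is $\xi\in\cD(x^{k+1})$ such that
\begin{equation}\label{eq-step}
h^{k+1}=(I-vA^\top A)h^k+vA^\top\varepsilon-v\lambda_k\xi.
\end{equation}
Since $0\preceq I-vA^\top A\preceq I$, we have
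\[
2\langle(I-vA^\top A)h^k,h^{k+1}\rangle\le\|h^k\|_2^2+\|h^{k+1}\|_2^2-v\|Ah^{k+1}\|_2^2.
\]
Take the inner product of \eqref{eq-step} with $2h^{k+1}$. Using \eqref{eq-key} and $\|\varepsilon\|_2\le L\lambda_k$, we get
\begin{align*}
\|h^{k+1}\|_2^2+2v\alpha\lambda_k\|h^{k+1}\|_2
&\le\|h^k\|_2^2+6vL\lambda_k\|Ah^{k+1}\|_2-v\|Ah^{k+1}\|_2^2\\
&\le\|h^k\|_2^2+9vL^2\lambda_k^2.
\end{align*}
Suppose that $\|h^k\|_2\le R\lambda_k$, which is true for $k=0$. Then $c:=\|h^{k+1}\|_2/\lambda_k$ satisfies $c^2+2v\alpha c\le R^2+9vL^2$. By the choice of $\gamma$,
\[
(\gamma R)^2+2v\alpha\gamma R\ge R^2-2(1-\gamma)R^2+v\alpha R\ge R^2+\tfrac12v\alpha R=R^2+9vL^2.
\]
Hence $c\le\gamma R$, which completes the induction. The bound on the output follows because $\lambda_k<\lambda$ at termination.
\end{proof}

\begin{remark}
Theorem 3.2 of \cite{HWY26} assumes $(\sqrt s+1)\delta_{s+1}<1$, which rules out even one pair of nearly parallel columns. Theorem \ref{thm-ITAC} allows such columns. In exchange, it does not assert that the iterates are supported on $\cS$, and its rate and noise constant deteriorate polynomially in $1/a$ and $L$.
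\end{remark}

\subsection{Difference of convex functions algorithm}

For noiseless data, a slightly larger order $t$ allows the number of iterations to be logarithmic in $1/a$ and independent of $L$.

\begin{algorithm}[DCA \cite{LYHX15,YLHX15}]\label{alg-DCA}
Choose $x^0\in\R^n$. For $k\ge0$, let $x^{k+1}$ be any solution of
\[
\min\ \{\|x\|_1-\langle u(x^k),x\rangle:Ax=b\}.
\]
\end{algorithm}

When $\varepsilon=0$, each subproblem is a feasible linear program with a nonnegative objective, so it has a solution.

\begin{theorem}\label{thm-DCA}
Assume \eqref{eq-asp} and $\varepsilon=0$. Let $\{x^k\}$ be generated by Algorithm \ref{alg-DCA} from any $x^0$.
\begin{enumerate}[{\rm(i)}]
\item $x^k=\bar x$ for all sufficiently large $k$.
\item Suppose in addition that
\[
\rho:=\frac{s_\star}{(\sqrt t-1)^2(1-26\theta/a)}<1.
\]
Then $\|x^k-\bar x\|_2\le\rho^{k-1}\bar r$ for $k\ge1$, and $x^k=\bar x$ whenever $k\ge2+\dfrac{\log(2/a)}{\log(1/\rho)}$.
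\end{enumerate}
\end{theorem}

\begin{proof}
Put $u^k:=u(x^k)$ and $h^k:=x^k-\bar x$. We have $b\ne0$, since otherwise $0$ would be a second stationary point of \eqref{eq-con}. Thus $\|x^k\|_2\ge\|b\|_2/\|A\|>0$ for $k\ge1$.

(i) By optimality of $x^{k+1}$, there is $\xi\in\cD(x^{k+1})$ with $\xi+u^{k+1}-u^k\in\range A^\top$. By \eqref{eq-key},
\[
\alpha\|h^{k+1}\|_1\le\langle\xi,h^{k+1}\rangle=\langle u^k-u^{k+1},h^{k+1}\rangle.
\]
Hence $\|u^{k+1}-u^k\|_2\ge\alpha$ whenever $h^{k+1}\ne0$. For $k\ge1$ the point $x^k$ is feasible, so
\[
\varphi(x^k)\ge\|x^{k+1}\|_1-\langle u^k,x^{k+1}\rangle=\varphi(x^{k+1})+\tfrac12\|x^{k+1}\|_2\|u^{k+1}-u^k\|_2^2.
\]
Since $\varphi\ge0$, only finitely many $h^{k+1}$ can be nonzero.

(ii) The assumptions give $t>4$ and $\theta\le a/40$. Use the notation \eqref{eq-notation} for $x=x^{k+1}$, and note that $\zeta=\theta\|h\|_1\le2\theta H$. Comparing $x^{k+1}$ with $\bar x$ in the subproblem gives $\|x\|_1-\|\bar x\|_1\le\langle u^k,h\rangle$. Since $\langle u^k,p\rangle\le\|p\|_1$, it follows that
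\begin{equation}\label{eq-DCA1}
\Omega\le2\zeta+\langle u^k,h-p\rangle.
\end{equation}
We have $\|h-p\|_2\le\|h\|_2\le H/\sqrt t$. Therefore
\[
\|w\|_1=H-\Omega\ge(1-t^{-1/2}-4\theta)H\ge(1-t^{-1/2})(1-8\theta)H.
\]
In particular,
\begin{equation}\label{eq-DCA2}
H\le\tfrac52\|w\|_1,\qquad\|w\|_1\ge(\sqrt t-1)(1-8\theta)\|h\|_2\ge\tfrac45\|h\|_2.
\end{equation}
Combining this with $\|w\|_1^2\le s_\star\Lambda$ and $(1-8\theta)^2(1-10\theta/a)\ge1-26\theta/a$, we get
\begin{equation}\label{eq-DCA3}
\|h\|_2^2\le\rho(1-10\theta/a)\Lambda.
\end{equation}
Hence $\|h^{k+1}\|_2\le\bar r$ for every $k\ge0$.

Now let $k\ge1$, so that $\|x^k\|_2\le2\bar r$. Multiply \eqref{eq-DCA1} by $\|x^k\|_2$, and use $\Omega\ge\zeta$, $x^k=\bar x+h^k$ and $\langle\bar x,h-p\rangle=-\Lambda$. This yields
\[
\Lambda\le\|h^k\|_2\|h\|_2+2\bar r\zeta.
\]
By \eqref{eq-DCA2} and \eqref{eq-dec2}, $\zeta\le5\theta\|w\|_1\le5\theta\Lambda/(a\bar r)$. Thus
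\begin{equation}\label{eq-DCA4}
(1-10\theta/a)\Lambda\le\|h^k\|_2\|h\|_2.
\end{equation}
Inequalities \eqref{eq-DCA3} and \eqref{eq-DCA4} give $\|h^{k+1}\|_2\le\rho\|h^k\|_2$. Finally, the left side of \eqref{eq-DCA4} is at least $\frac34a\bar r\cdot\frac45\|h\|_2$. Hence $h^{k+1}=0$ as soon as $\|h^k\|_2\le a\bar r/2$, which holds when $\rho^{k-1}\le a/2$.
\end{proof}

\section{Sample complexity}

In this section $A$ is a clustered Gaussian matrix and $\varepsilon=0$. ``With high probability'' means with probability tending to one as $K\to\infty$. Let $\omega_N$ be the expected maximum of $N$ independent $\mathcal N(0,1)$ variables, so that $\omega_N\sim\sqrt{2\log N}$. Both lower bounds use the following consequence of Lemma \ref{lem-Gordon}.

\begin{lemma}\label{lem-hull}
Let $\cJ_1,\dots,\cJ_r\subseteq[n]$ be disjoint sets of size $N$. With probability at least $1-e^{-\tau^2/2}$, the set $\frac1r\sum_{i=1}^r\operatorname{conv}\{V_j:j\in\cJ_i\}$ contains every vector of norm at most $\omega_N-(\sqrt m+\tau)/\sqrt r$.
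\end{lemma}

\begin{proof}
In Lemma \ref{lem-Gordon}, let $\mathcal Y$ be the unit sphere and $\mathcal X:=\{r^{-1/2}\sum_ie_{j_i}:j_i\in\cJ_i\}$. Then $\gw(\mathcal Y)\le\sqrt m$ and $\gw(\mathcal X)=\sqrt r\,\omega_N$. After division by $\sqrt r$, the conclusion bounds the support function of the given convex set from below by the stated radius.
\end{proof}

\subsection{Convex regularization}

We call $\bar x$ \emph{randomly located} if its active clusters and their amplitudes are fixed, while the positions of the nonzero entries are uniform in their clusters, independent of each other and of $V$. The regularizer below is deterministic. It may depend on the partition, the centers, the active clusters and the amplitudes.

\begin{theorem}\label{thm-convex}
Let $K\to\infty$ and $m\le2cs\log K$ for a fixed $c<1$, where $s$, $G$, $\eta$ and the amplitudes may depend on $K$. Let $\bar x$ be randomly located, and let $\Psi:\R^n\to\R\cup\{+\infty\}$ be a deterministic convex function. Then, with high probability, there is $x\ne\bar x$ with $Ax=A\bar x$ and $\Psi(x)\le\Psi(\bar x)$.
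\end{theorem}

\begin{proof}
Put $l:=\lceil\log K\rceil$, $N:=\lfloor K/l^3\rfloor$ and $\tau:=(\log K)^{1/4}$. For $i\in\cS$, let $\cJ(i)$ consist of the indices $j\ne i$ in the cluster of $i$ such that
\[
\Psi\big(\bar x+\bar x_i(e_j-e_i)\big)\le\Psi(\bar x).
\]
Fix the positions in all active clusters but one, and order the $K$ positions in the remaining cluster by the value of $\Psi$. Only the first $lN$ of them can have $|\cJ(i)|<lN$. This event therefore has probability at most $lN/K\le l^{-2}$. By Markov's inequality, with probability at least $1-1/l$, the set $\cS':=\{i\in\cS:|\cJ(i)|\ge lN\}$ has size $s'\ge(1-1/l)s$.

Condition on such positions, and choose $l$ disjoint subsets of size $N$ in each $\cJ(i)$ with $i\in\cS'$. Note that
\[
\frac{\sqrt m+\tau}{\sqrt{s'}}\le(1+o(1))\sqrt{2c\log K}.
\]
By Lemma \ref{lem-hull} with $r=s'l$, with high probability the set
\[
\frac1{s'}\sum_{i\in\cS'}\operatorname{conv}\{V_j:j\in\cJ(i)\}
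\]
contains a centered ball of radius $(1-o(1))\sqrt{2\log K}$. Also with high probability, the vector $\frac1{s'}\sum_{i\in\cS'}V_i$ has norm at most $(\sqrt m+\tau)/\sqrt{s'}$, so it lies in this ball. Hence there are probability vectors $\pi^i$ supported on $\cJ(i)$ such that
\[
h:=\sum_{i\in\cS'}(\pi^i-e_i)\ne0\qquad\text{satisfies}\qquad Vh=0.
\]
Since $Ph=0$ as well, we have $Ah=0$. Let $\sigma:=(\sum_{i\in\cS'}1/\bar x_i)^{-1}$. Then $x:=\bar x+\sigma h$ is the convex combination of the points $\bar x+\bar x_i(e_j-e_i)$ with weights $\sigma\pi^i_j/\bar x_i$. Thus $\Psi(x)\le\Psi(\bar x)$.
\end{proof}

\begin{remark}
The null vector $h$ in this proof satisfies $\|h_{\cS^c}\|_1=\|h_\cS\|_1$. In this range of $m$, the $\lot$-REC of \cite{HWY26} therefore fails, as does every RIP condition that implies the success of basis pursuit.
\end{remark}

\subsection{Spurious local minimizers}

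We now show that the dependence on $s_\star$ is necessary. The idea is to replace some entries of $\bar x$ by uniform distributions on $N$ wrong columns of their clusters. A second moment argument, similar to the one used for lossy compression in \cite{VJT14}, shows that the columns can be chosen to make this vector nearly feasible. Since the vector is flat on its support within each cluster, a local minimizer lies nearby.

\begin{theorem}\label{thm-spurious}
Fix $G$ and the amplitudes of $\bar x$, and let its support be independent of $V$. Let $K\to\infty$ and $m/(2\log K)\to\beta\in(0,s_\star)$. In the isotropic case, assume that $\eta\to0$. Then, with high probability, \eqref{eq-con} has a local minimizer $x^*$ with $\varphi(x^*)>\varphi(\bar x)$.
\end{theorem}

\begin{proof}
Let $\cI$ attain the maximum in \eqref{eq-sstar}, and fix $\kappa>0$ with $2\beta\kappa<1-\beta/s_\star$. Let $N$ be a large fixed integer, and put
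\[
\delta:=N^{-5},\qquad M:=\lceil e^{\kappa m}\rceil=K^{2\beta\kappa+o(1)},\qquad d:=m-1.
\]
The letter $C$ denotes positive constants that may depend on $G$, $\beta$ and the amplitudes, but not on $N$ or $K$. Since $m$ is of order $\log n$, with high probability
\begin{equation}\label{eq-col}
\max_j\|V_j\|_2\le C\sqrt m.
\end{equation}

\emph{Step 1: eligible columns.} The vector $y:=V\bar x_\cI/\|\bar x_\cI\|_1$ has law $\mathcal N(0,I/s_\star)$. Hence $\|y\|_2^2/(2\log K)\to\beta/s_\star$ in probability. Condition on $y$. For $j\notin\cS$, write $V_j=g_ju(y)+W_j$, where $g_j\sim\mathcal N(0,1)$ and $W_j$ is an independent standard Gaussian vector in the $d$-dimensional space $y^\perp$.

Call $j$ \emph{eligible} if $\|y\|_2\le g_j\le\|y\|_2+1$. This has probability $K^{-\beta/s_\star+o(1)}$. By the choice of $\kappa$, with high probability the cluster of each $i\in\cI$ contains $N$ disjoint lists of $M$ eligible indices. Condition on all $g_j$ and fix such lists.

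\emph{Step 2: selection of columns.} A \emph{selection} picks one index from each list. This gives a set $\cJ(i)$ of size $N$ in the cluster of each $i\in\cI$. Let $Q$ be the orthogonal projector onto $(\range U+\R y)^\perp$. We claim that, with high probability, some selection has both of the following properties:
\begin{enumerate}[(a)]
\item $\big\|N^{-1/2}\sum_{j\in\cJ(i)}W_j\big\|_2\le\delta\sqrt d$ for every $i\in\cI$;
\item $\|QVz\|_2\ge\frac12\sqrt m\,\|z\|_2$ for every $z$ supported on $\bigcup_{i\in\cI}\cJ(i)$ with $Pz=0$.
\end{enumerate}
Fix a selection. Property (b) depends only on the combinations $\sum_jz_jW_j$ with $Pz=0$, which are independent of the sums in (a). It concerns a standard Gaussian matrix with at least $m-G-1$ rows and a fixed number of columns, so its probability tends to one. Let $X_i$ count the choices in the cluster of $i$ that satisfy the inequality in (a). The $X_i$ are independent, and the number $X$ of selections with both properties satisfies
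\[
X\le\prod_{i\in\cI}X_i,\qquad\E X=(1-o(1))\prod_{i\in\cI}\E X_i.
\]
Since $\mathbb P(X>0)\ge(\E X)^2/\E X^2$, the claim follows once we show that $\E X_i^2/(\E X_i)^2\to1$.

Let $p_0$ be the probability that a standard Gaussian vector in $\R^d$ lies in the centered ball $\mathcal B$ of radius $\delta\sqrt d$. Since $\mathcal B\supseteq[-\delta,\delta]^d$, we have $p_0\ge(\delta/3)^d$. Among all ordered pairs of choices, the fraction that agree in exactly $l$ lists is at most $\binom NlM^{-l}$. For such a pair, the two normalized sums are standard Gaussian vectors with correlation $l/N$. They are independent if $l=0$.

If $1\le l<N$, their joint density on $\mathcal B\times\mathcal B$ is at most $e^{\delta^2d}(1-l^2/N^2)^{-d/2}$ times the product density. Moreover,
\[
(1-l^2/N^2)^{-1}\le\frac N{N-l}\le N^{l/(N-1)},
\]
where the second inequality follows from the convexity of $l\mapsto\log\frac N{N-l}$ on $[0,N-1]$. Therefore
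\[
\frac{\E X_i^2}{(\E X_i)^2}\le1+\sum_{l=1}^{N-1}\binom Nl\left(\frac{e^{\delta^2d}N^{d/(2N-2)}}{M}\right)^l+\frac{(3/\delta)^d}{M^N}.
\]
For large $N$ we have $\delta^2+\frac{\log N}{2N-2}<\kappa$ and $\log(3/\delta)<\kappa N$. The right side then tends to one, which proves the claim.

\emph{Step 3: a feasible point.} Fix a selection with properties (a) and (b). Put $\cJ(i):=\{i\}$ for $i\in\cS\setminus\cI$, and define
\[
x^\circ:=\sum_{i\in\cS}\frac{\bar x_i}{|\cJ(i)|}\sum_{j\in\cJ(i)}e_j,\qquad\cJ:=\operatorname{supp}x^\circ.
\]
Then $Px^\circ=P\bar x$. By eligibility and (a), for large $K$,
\begin{equation}\label{eq-res}
\|V(x^\circ-\bar x)\|_2=\Big\|\sum_{i\in\cI}\bar x_i\Big(\frac1N\sum_{j\in\cJ(i)}V_j-y\Big)\Big\|_2
\le\|\bar x\|_1(1+\delta\sqrt m)\le C\delta\sqrt m.
\end{equation}
Apply Lemma \ref{lem-hull} with $\tau=\sqrt m$ to $r=\lceil\log K\rceil$ disjoint subsets of $\cC_1$ of size $\lfloor K/r\rfloor$. With high probability, $\operatorname{conv}\{V_j:j\in\cC_1\}$ contains a centered ball of radius $(1-o(1))\sqrt{2\log K}\ge\sqrt m/C$. Taking scaled differences of two probability vectors on $\cC_1$, we can write every $y'\in\R^m$ as $Vz$ with $Pz=0$ and $\|z\|_1\le C\|y'\|_2/\sqrt m$. In view of \eqref{eq-res}, there is $z^\circ$ such that
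\begin{equation}\label{eq-feas}
A(x^\circ+z^\circ)=b,\qquad\|z^\circ\|_1\le C\delta,\qquad\varphi(x^\circ+z^\circ)\le\varphi(x^\circ)+C\delta.
\end{equation}

\emph{Step 4: a barrier around $x^\circ$.} Let $x^\circ+z$ be feasible with $\|z\|_1\le1$, and put $h:=x^\circ+z-\bar x$. Applying $U^+$ to $Ah=0$ gives
\[
Pz=Ph=-\eta m^{-1/2}U^+\Pi Vh.
\]
This vanishes in the orthogonal case. In the isotropic case its $\ell_1$ norm is at most $C\eta$ by \eqref{eq-col}. Thus $\|Pz\|_1\le\delta$ for large $K$. Applying $Q$ to $Ah=0$ gives $QVh=0$, so $\|QVz\|_2\le C\delta\sqrt m$ by \eqref{eq-res}.

Let $z'$ be obtained from $z_\cJ$ by subtracting its mean on each $\cJ(i)$. Then (b) applies to $z'$, and $\|z-z'\|_1\le2\|z_{\cJ^c}\|_1+\delta$. Using \eqref{eq-col}, we get $\|z'\|_2\le C(\|z_{\cJ^c}\|_1+\delta)$. Since $|\cJ|\le sN$, it follows that
\begin{equation}\label{eq-off}
\|z\|_1\le C\sqrt N\big(\|z_{\cJ^c}\|_1+\delta\big).
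\end{equation}

The vector $u(x^\circ)$ takes a constant value $u_i\in[a/N,1]$ on $\cJ(i)$, and $\|x^\circ\|_2\ge\bar r/\sqrt N$. We also have the elementary inequality
\[
\|x^\circ+z\|_2\le\|x^\circ\|_2+\langle u(x^\circ),z\rangle+\frac{\|z\|_2^2}{2\|x^\circ\|_2}.
\]
If $i\in\cS\cap\cC_g$, then $\sum_{j\in\cJ(i)}z_j\ge-|(Pz)_g|-\|z_{\cC_g\setminus\cJ}\|_1$. Consequently,
\begin{align*}
\varphi(x^\circ+z)-\varphi(x^\circ)
&\ge\sum_{i\in\cS}(1-u_i)\sum_{j\in\cJ(i)}z_j+\|z_{\cJ^c}\|_1-C\sqrt N\|z\|_1^2\\
&\ge\frac aN\|z_{\cJ^c}\|_1-\delta-C\sqrt N\|z\|_1^2\\
&\ge\frac{\|z\|_1}{CN^{3/2}}-2\delta-C\sqrt N\|z\|_1^2,
\end{align*}
where the last step uses \eqref{eq-off}. If $\|z\|_1=N^{-3}$ and $N$ is large, the last expression is at least $N^{-9/2}/C$. This exceeds the term $C\delta=CN^{-5}$ in \eqref{eq-feas}.

Hence $\varphi$ attains its minimum over the nonempty compact set $\{x:Ax=b,\ \|x-x^\circ\|_1\le N^{-3}\}$ at a point $x^*$ with $\|x^*-x^\circ\|_1<N^{-3}$. This point is a local minimizer of \eqref{eq-con}. Finally, $\|x^\circ\|_1=\|\bar x\|_1$, so
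\[
\varphi(x^*)-\varphi(\bar x)\ge\bar r-\|x^\circ\|_2-2N^{-3}\ge\frac{(1-1/N)\|\bar x_\cI\|_2^2}{2\bar r}-2N^{-3},
\]
which is positive for large $N$.
\end{proof}

\subsection{Comparison of the thresholds}

Combining the preceding results gives the main theorem.

\begin{theorem}\label{thm-main}
Fix $G$ and the amplitudes of a randomly located separated signal $\bar x$. Let $A$ be a clustered Gaussian matrix with $K\to\infty$ and $m/(2\log K)\to\beta\in(0,\infty)$, and let $b=A\bar x$. In the isotropic case, assume that $\eta\to0$. Each of the following statements holds with high probability.
\begin{enumerate}[{\rm(i)}]
\item If $\beta>s_\star+1$, then $\bar x$ is the only stationary point of \eqref{eq-con}. The DCA reaches $\bar x$ in finitely many steps from every initial point. The ITAC, with $\lambda=0$ and the parameters of Theorem \ref{thm-ITAC}, converges to $\bar x$ geometrically.
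\item If $\beta<s_\star$, then \eqref{eq-con} has a local minimizer that is not global.
\item If $\beta<s$ and $\Psi$ is a deterministic convex function, then $\bar x$ is not the unique minimizer of $\Psi$ subject to $Ax=b$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix $t\in(s_\star+1,\beta)$ and put $\tau:=\frac14(\sqrt\beta-\sqrt t)\sqrt{2\log K}$. Then \eqref{eq-m} holds for large $K$. Proposition \ref{prop-CREC} gives ${\rm CREC}(t,\theta,L)$ with high probability, where $\theta\to0$ while $\alpha>0$ is fixed. Thus \eqref{eq-asp} holds, and Theorems \ref{thm-RB}, \ref{thm-ITAC} and \ref{thm-DCA} apply. Parts (ii) and (iii) are Theorems \ref{thm-spurious} and \ref{thm-convex}.
\end{proof}

The positive part also has the following nonasymptotic and uniform version.

\begin{corollary}\label{cor}
Let $A$ be a clustered Gaussian matrix with $m\ge G+1+200\log(2n)$. With probability at least $1-1/n$, the following holds for every separated $\bar x$ whose sorted nonzero magnitudes have consecutive ratios at most $1/2$ and which, in the isotropic case, satisfies $a\ge400\eta\sqrt G$. For $b=A\bar x$ and any initial point, the DCA gives $x^k=\bar x$ whenever $k\ge3+\log_2(1/a)$.
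\end{corollary}

\begin{proof}
Apply the uniform version of Proposition \ref{prop-CREC} with $t=16$ and $\tau=\sqrt{2\log(2n)}$. For the signals in question, $\theta\le a/100$, and $s_\star\le3$ by Remark \ref{rem-sstar}(ii). Hence $\alpha\ge9a/320\ge2\theta$ and $\rho<1/2$. The claim follows from Theorem \ref{thm-DCA}(ii).
\end{proof}

\begin{remark}
(i) Take $G=s$ in Corollary \ref{cor}. The DCA then uses $s+\mathcal O(\log n)$ measurements, while Theorem \ref{thm-convex} shows that convex regularizers need $(2-o(1))s\log K$. The ratio of the second number to the first tends to infinity when $s,K\to\infty$. No method can recover all these signals from fewer than $s$ measurements, since their amplitudes fill a set with nonempty interior in $\R^s$.

(ii) Basis pursuit attains the threshold in Theorem \ref{thm-main}(iii). Indeed, if $Ax=A\bar x$ and $\|x\|_1\le\|\bar x\|_1$, then $\Omega\le2\zeta\le4\theta H$. Hence $(1-4\theta)\sqrt t\,\|h\|_2\le\|w\|_1\le\sqrt s\,\|h\|_2$. When $\beta>s$, we may take $t\in(s,\beta)$ and conclude that $h=0$.

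(iii) The gain comes from the clustering. Suppose instead that $A=V$, with the same scaling of $m$. If $V^\top y\in\cD(\bar x)$, then $\|V^\top y\|_\infty\le1$, and Lemma \ref{lem-hull} gives $\|y\|_2\le(1+o(1))/\sqrt{2\log K}$ with high probability. Consequently, $\sqrt s-1\le\|(V^\top y)_\cS\|_2\le\sqrt\beta+o(1)$. So $\bar x$ is not even stationary when $\beta<(\sqrt s-1)^2$, whatever its amplitudes are.

(iv) Theorem \ref{thm-main} does not decide whether spurious stationary points exist for $s_\star\le\beta\le s_\star+1$. Theorem \ref{thm-spurious} is proved only for fixed $s$. It rules out convergence from every initial point, but the DCA might still succeed below $s_\star$ from a particular one.
\end{remark}

\appendix
\section{Proof of Proposition \ref{prop-CREC}}\label{app}

\begin{proof}
We first verify \eqref{eq-C1}. By Gaussian concentration and a union bound, with probability at least $1-e^{-\tau^2/2}$,
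\[
\max_j\|V_j\|_2\le\sqrt m+\sqrt{2\log n}+\tau\le2\sqrt m,
\]
where the last inequality follows from \eqref{eq-m}. By \eqref{eq-model},
\[
Ph=U^+Ah-\eta m^{-1/2}U^+\Pi Vh,\qquad\|U^+\|\le2.
\]
The second term vanishes in the orthogonal case. In the isotropic case its Euclidean norm is at most $4\eta\|h\|_1$. Since $\|Ph\|_1\le\sqrt G\,\|Ph\|_2$, we obtain \eqref{eq-C1}.

For \eqref{eq-C2}, let the columns of $U_\perp$ form an orthonormal basis of $(\range U)^\perp$. Then $B:=U_\perp^\top V$ is a standard Gaussian matrix with $m-G$ rows, and $\|Ah\|_2\ge\eta m^{-1/2}\|Bh\|_2$ in both cases. Define
\[
\mathcal H:=\big\{h:\|h\|_2=1,\ \|h_\cS\|_1\le\sqrt t,\ \|h_{\cS^c}\|_1\le\sqrt t\big\}.
\]
By H\"older's inequality,
\[
\gw(\mathcal H)\le\sqrt t\,\big(\E\|g_\cS\|_\infty+\E\|g_{\cS^c}\|_\infty\big)\le\sqrt t\left(\sqrt{2\log(2s)}+\sqrt{2\log(2n)}\right).
\]
The unit sphere of $\R^{m-G}$ has Gaussian width at least $\sqrt{m-G-1}$. Apply Lemma \ref{lem-Gordon} to $B^\top$, with $\mathcal Y=\mathcal H$ and with this sphere as $\mathcal X$. By \eqref{eq-m}, we get $\min_{h\in\mathcal H}\|Bh\|_2\ge\tau$ with probability at least $1-e^{-\tau^2/2}$. On this event, $L\|Ah\|_2\ge\sqrt t$ for all $h\in\mathcal H$. For a unit vector outside $\mathcal H$, inequality \eqref{eq-C2} holds by the definition of $\mathcal H$. This proves \eqref{eq-C2} by homogeneity.

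For the uniform statement, replace $\mathcal H$ by $\{h:\|h\|_2=1,\ \|h\|_1\le2\sqrt t\}$. This set contains $\mathcal H$ for every support, and its Gaussian width is at most $2\sqrt t\sqrt{2\log(2n)}$.
\end{proof}

\end{document}
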